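# A short proof of a limiting formula for differential stability in convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An and Gutiérrez characterized, without qualification conditions, the ε-subdifferential of the optimal value function of a parametric problem in Banach spaces, at a parameter where this function is finite. The objective is proper, lower semicontinuous and convex, the constraint multifunction has closed convex graph, and solutions need not exist. We prove their theorem, and the sum rule behind it, from the separation theorem and the classical Brøndsted–Rockafellar lemma. A single convex combination replaces the extension of that lemma to ε-subgradients used in the earlier proof, and no subdifferential closure formula or conjugate calculus is invoked. The argument also shows that nearby points are needed only for summands whose share of the error is zero.

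**Keywords** Differential stability · ε-subdifferential · Optimal value function · Limiting sum rule · Separation theorem

**Mathematics Subject Classification** 49J53 · 90C25 · 90C31

## 1 Introduction

The differential stability of a parametric optimization problem is described by the subgradients of its optimal value function. For convex problems that may have no solution, formulas based on approximate solutions were given by Moussaoui and Seeger [11] and by An and Yao [2]. In the presence of an inclusion constraint, the formulas of [2] require a qualification condition.

An and Gutiérrez [1, Theorem 4] removed that condition for lower semicontinuous convex data on Banach spaces. Their result rests on a limiting sum rule for ε-subdifferentials [1, Theorem 2]. This rule extends the reflexive case treated by Gutiérrez, Huerga, Novo and Thibault [6, Theorem 3], which goes back to Thibault [13] for exact subgradients.

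The shortest earlier proof that we know is the one in [1], which follows [6]. It imports two results.

- The first is a weak\* closure formula of Hiriart-Urruty–Phelps type [8], [7, Theorems 3.2 and 7.1]. Such formulas are usually proved by conjugating an infimal convolution and then removing an excess in the error (see, for instance, the proof of [4, Theorem 3]).
- The second is an extension of the Brøndsted–Rockafellar lemma that produces ε-subgradients with a prescribed ε [6, Proposition 2]. It is needed because the closure formula distributes the error among the summands in a way that varies along the approximating net.

The aim of this note is to dispense with both. One separation gives an inequality that controls the errors and the weak\* convergence together. We then move all the resulting functionals, by the same small fraction, towards fixed functionals with smaller errors. This settles every summand whose limiting share of the error is positive, without moving the base point. For the remaining summands the lemma of 1965 [3] suffices.

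The individual devices are known. Lemma 1 below is a form of Fenchel duality in which compactness serves as the qualification condition; for related approaches to calculus without qualification, see [9, 10]. Taking a convex combination with a strictly feasible point is the usual Slater argument. The extraction of limiting errors is as in [1, 6], the treatment of zero errors follows the idea of [13], and the reduction of the value function to a sum is that of [1, 11]. Our contribution is the observation that a common convex combination, taken after the errors have been distributed, makes [6, Proposition 2] unnecessary, together with the direct proof that results.

Section 2 states the two classical tools. Section 3 proves the sum rule. Section 4 deduces the stability theorem and shows by an example that the Brøndsted–Rockafellar step is inherent in its statement. Section 5 contains the conclusions. The vector problems of [1, Section 6] are not considered.

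## 2 Preliminaries and Classical Tools

Throughout, $Z$ is a real Banach space with dual $Z^*$. We write $\operatorname{dom}f=\{z\mid f(z)<+\infty\}$, and $\delta_\Omega$ denotes the function equal to $0$ on $\Omega$ and to $+\infty$ elsewhere.

**Definition 1** Let $f:Z\to\overline{\mathbb R}$ be finite at $\bar z$ and let $\varepsilon\ge0$. The ε-subdifferential of $f$ at $\bar z$ is
$$\partial_\varepsilon f(\bar z):=\{u\in Z^*\mid f(z)\ge f(\bar z)+\langle u,z-\bar z\rangle-\varepsilon,\ \forall z\in Z\},$$
and $\partial f:=\partial_0f$. For a convex set $\Omega$ containing $\bar z$, we put $N_\varepsilon(\bar z,\Omega):=\partial_\varepsilon\delta_\Omega(\bar z)$.

Only the following two results are quoted in the proofs.

**Separation theorem** [12, Theorem 3.4(b)] *Let $A$ and $B$ be disjoint nonempty convex subsets of a real locally convex space, with $A$ closed and $B$ compact. Then $\sup_A\ell<\min_B\ell$ for some continuous linear functional $\ell$.*

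**Brøndsted–Rockafellar lemma** [3] *Let $f$ be proper, lower semicontinuous and convex on $Z$, and let $\bar z\in\operatorname{dom}f$, $\rho\ge0$ and $v\in\partial_\rho f(\bar z)$. Then there are $z\in\operatorname{dom}f$ and $z^*\in\partial f(z)$ such that $\|z-\bar z\|\le\sqrt\rho$ and $\|z^*-v\|\le\sqrt\rho$.*

The second statement is trivial for $\rho=0$. For $\rho>0$, Ekeland's principle [5] gives a point $z$ within $\sqrt\rho$ of $\bar z$ that minimizes $f-v+\sqrt\rho\,\|\cdot-z\|$, and the Moreau–Rockafellar rule for a continuous summand then gives $z^*$.

## 3 A Limiting Sum Rule for the Approximate Subdifferential

Let $f_1,\dots,f_m$ be proper lower semicontinuous convex functions on $Z$, all finite at $\bar z$. After translating the variable and subtracting constants, we may assume in the proofs of this section that
$$\bar z=0,\qquad f_i(0)=0\quad(i=1,\dots,m).$$
Define the *error* of $u\in Z^*$ with respect to $f_i$ by
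$$e_i(u):=\sup_{z\in Z}\{\langle u,z\rangle-f_i(z)\}\in[0,+\infty].$$
The function $e_i$ is convex, and $u\in\partial_\rho f_i(0)$ if and only if $e_i(u)\le\rho$. Although $e_i$ is the conjugate of $f_i$, these two immediate facts are all that we use.

**Lemma 1** *Under this normalization, let $K\subset Z$ be a compact convex set containing $0$. Suppose that $z^*\in Z^*$ and $c>0$ satisfy $\sum_if_i(z)>\langle z^*,z\rangle-c$ for all $z\in K$. Then there are $u_1,\dots,u_m\in Z^*$ such that*
$$\sum_ie_i(u_i)+\max_{z\in K}\Big\langle z^*-\sum_iu_i,\,z\Big\rangle<c.\tag{1}$$

*Proof* In $Z^m\times\mathbb R$, the closed convex set and the compact convex set
$$A:=\Big\{(z_1,\dots,z_m,r)\ \Big|\ \sum_if_i(z_i)\le r\Big\},\qquad B:=\{(z,\dots,z,\langle z^*,z\rangle-c)\mid z\in K\}$$
are disjoint. Hence $\sup_A\ell<\min_B\ell$ for some functional $\ell(z_1,\dots,z_m,r)=\sum_i\langle u_i,z_i\rangle-sr$. Comparing $0\in A$ with $(0,\dots,0,-c)\in B$ gives $0<sc$, so we can rescale to $s=1$. Then $\sup_A\ell=\sum_ie_i(u_i)$ and $\min_B\ell=c-\max_{z\in K}\langle z^*-\sum_iu_i,z\rangle$, which proves (1). □

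Applied to a single function, with $K=\{0\}$, the lemma gives the familiar fact that
$$\inf_{Z^*}e_i=0\qquad(i=1,\dots,m).\tag{2}$$

The next result is [1, Theorem 2], supplemented by its last sentence.

**Theorem 1** *Let $f_1,\dots,f_m$ be proper lower semicontinuous convex functions on the Banach space $Z$, let $\bar z\in\bigcap_i\operatorname{dom}f_i$ and let $\gamma\ge0$. Then $z^*\in\partial_\gamma(\sum_if_i)(\bar z)$ if and only if there exist $\gamma_i\ge0$ with $\sum_i\gamma_i=\gamma$, and nets $(z_{i,\alpha})_\alpha\subset\operatorname{dom}f_i$ and $(z^*_{i,\alpha})_\alpha\subset Z^*$, such that $\sum_iz^*_{i,\alpha}\xrightarrow{w^*}z^*$ and, for each $i$, $\|z_{i,\alpha}-\bar z\|\to0$ and*
$$z^*_{i,\alpha}\in\partial_{\gamma_i}f_i(z_{i,\alpha}),\quad\forall\alpha,\tag{3}$$
$$f_i(z_{i,\alpha})-\langle z^*_{i,\alpha},z_{i,\alpha}-\bar z\rangle\to f_i(\bar z).\tag{4}$$
*These data can be chosen so that $z_{i,\alpha}=\bar z$ for all $\alpha$ whenever $\gamma_i>0$.*

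*Proof* Let $z^*\in\partial_\gamma(\sum_if_i)(0)$, that is, $\sum_if_i\ge z^*-\gamma$ on $Z$.

*Step 1: separation.* Consider the pairs $\alpha=(K,\rho)$, where $K$ is the convex hull of a finite set containing $0$ and $0<\rho\le1$. Direct them by increasing $K$ and decreasing $\rho$. For each $\alpha$, Lemma 1 with $c=\gamma+\rho$ provides functionals $u_{i,\alpha}$. Every term on the left of (1) is nonnegative, so each can be bounded separately.

Given $z\in Z$ and $n\ge1$, we eventually have $\pm nz\in K$, and then $|\langle z^*-\sum_iu_{i,\alpha},z\rangle|\le(\gamma+1)/n$. Thus $\sum_iu_{i,\alpha}\xrightarrow{w^*}z^*$.

Also $\sum_ie_i(u_{i,\alpha})<\gamma+\rho$. Passing to a subnet, we may assume that $e_i(u_{i,\alpha})\to a_i\ge0$ for each $i$, where $\sum_ia_i\le\gamma$. Choose $\gamma_i\ge a_i$ with $\sum_i\gamma_i=\gamma$, and let $t_\alpha\ge0$ be the least number such that
$$e_i(u_{i,\alpha})\le\gamma_i+t_\alpha^2\qquad(i=1,\dots,m).$$
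Then $t_\alpha\to0$, and we may assume that $t_\alpha\le1$.

*Step 2: a common convex combination.* By (2), there are $w_i\in Z^*$ with $e_i(w_i)$ finite, and with $e_i(w_i)<\gamma_i$ if $\gamma_i>0$. Put
$$v_{i,\alpha}:=(1-t_\alpha)u_{i,\alpha}+t_\alpha w_i.$$
The coefficient is the same for every $i$, so $\sum_iv_{i,\alpha}\xrightarrow{w^*}z^*$. By the convexity of $e_i$,
$$e_i(v_{i,\alpha})\le\gamma_i+t_\alpha\big(t_\alpha+e_i(w_i)-\gamma_i\big).\tag{5}$$
If $\gamma_i>0$, the bracket in (5) is eventually negative. After passing to a tail of the net, (3) and (4) therefore hold for all such $i$ with $z_{i,\alpha}:=0$ and $z^*_{i,\alpha}:=v_{i,\alpha}$.

*Step 3: zero errors.* If $\gamma_i=0$, then $\rho_{i,\alpha}:=e_i(v_{i,\alpha})\to0$ by (5). The Brøndsted–Rockafellar lemma gives $z_{i,\alpha}\in\operatorname{dom}f_i$ and $z^*_{i,\alpha}\in\partial f_i(z_{i,\alpha})$ with $\|z_{i,\alpha}\|\le\sqrt{\rho_{i,\alpha}}$ and $\|z^*_{i,\alpha}-v_{i,\alpha}\|\le\sqrt{\rho_{i,\alpha}}$. The subgradient inequality at $0$ and the definition of $e_i$ yield
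$$0\le\langle z^*_{i,\alpha},z_{i,\alpha}\rangle-f_i(z_{i,\alpha})\le\langle z^*_{i,\alpha}-v_{i,\alpha},z_{i,\alpha}\rangle+e_i(v_{i,\alpha})\le2\rho_{i,\alpha}.$$
Hence (3) and (4) hold for these indices too. Since $\|z^*_{i,\alpha}-v_{i,\alpha}\|\to0$ for every $i$, we have $\sum_iz^*_{i,\alpha}\xrightarrow{w^*}z^*$.

Conversely, for each $z\in Z$, condition (3) gives
$$f_i(z)\ge\big[f_i(z_{i,\alpha})-\langle z^*_{i,\alpha},z_{i,\alpha}\rangle\big]+\langle z^*_{i,\alpha},z\rangle-\gamma_i.$$
The term in square brackets tends to $0$ by (4). Summing over $i$ and passing to the limit, we obtain $\sum_if_i(z)\ge\langle z^*,z\rangle-\gamma$. □

**Remark 1** The individual nets $(u_{i,\alpha})_\alpha$ may be unbounded, so $t_\alpha u_{i,\alpha}$ need not tend to zero. For this reason Step 2 corrects all the functionals with the same coefficient, including those with $\gamma_i=0$.

**Remark 2** Lemma 1 also holds for weakly compact convex $K$, since $A$ is weakly closed and one can separate in the weak topology. If $Z$ is reflexive, take for $K$ the closed ball of radius $n$ about $0$, and take $c=\gamma+1/n$. Then (1) gives $\|z^*-\sum_iu_{i,n}\|\le(\gamma+1)/n$, and the same proof yields sequences whose sums converge to $z^*$ in norm. This recovers [6, Theorem 3] and the sequential rule in [1, Remark 2].

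## 4 Differential Stability under an Inclusion Constraint

Let $X$ and $Y$ be real Banach spaces, and let $Z:=X\times Y$ carry the sum norm. Given $\varphi:Z\to\overline{\mathbb R}$ and $G:X\rightrightarrows Y$, with graph $\operatorname{gph}G:=\{(x,y)\mid y\in G(x)\}$, consider the problem
$$\min\{\varphi(x,y)\mid y\in G(x)\}.\tag{$P^c_x$}$$
Its optimal value and its set of $\eta$-approximate solutions are
$$\mu^c(x):=\inf_{y\in G(x)}\varphi(x,y),\qquad M^c_\eta(x):=\{y\in G(x)\mid\varphi(x,y)\le\mu^c(x)+\eta\},$$
where $\inf\emptyset=+\infty$.

The main result follows. Apart from its last sentence, it is [1, Theorem 4], with each pair $(x,y)$ written as a single variable $z$.

**Theorem 2** *Assume that $\varphi$ is proper, lower semicontinuous and convex, that $\operatorname{gph}G$ is nonempty, closed and convex, and that $\mu^c$ is finite at $\bar x\in X$. Let $\varepsilon\ge0$. For each $\eta>0$, fix any $\bar y_\eta\in M^c_\eta(\bar x)$ and put $\bar z_\eta:=(\bar x,\bar y_\eta)$.*

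*Then $x^*\in\partial_\varepsilon\mu^c(\bar x)$ if and only if, for each $\eta>0$, there exist $\gamma_1,\gamma_2\ge0$ with $\gamma_1+\gamma_2=\varepsilon+\eta$, nets $(z_{1,\alpha})_\alpha\subset\operatorname{dom}\varphi$ and $(z_{2,\alpha})_\alpha\subset\operatorname{gph}G$ converging in norm to $\bar z_\eta$, and nets $(z^*_{1,\alpha})_\alpha,(z^*_{2,\alpha})_\alpha\subset X^*\times Y^*$ with $z^*_{1,\alpha}+z^*_{2,\alpha}\xrightarrow{w^*}(x^*,0)$, such that*
$$z^*_{1,\alpha}\in\partial_{\gamma_1}\varphi(z_{1,\alpha}),\qquad z^*_{2,\alpha}\in N_{\gamma_2}(z_{2,\alpha},\operatorname{gph}G),\qquad\forall\alpha,\tag{6}$$
$$\varphi(z_{1,\alpha})-\langle z^*_{1,\alpha},z_{1,\alpha}-\bar z_\eta\rangle\to\varphi(\bar z_\eta),\qquad\langle z^*_{2,\alpha},z_{2,\alpha}-\bar z_\eta\rangle\to0.\tag{7}$$
*These data can be chosen so that $z_{i,\alpha}=\bar z_\eta$ for all $\alpha$ whenever $\gamma_i>0$, and hence so that at least one of the two nets of points is constant.*

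*Proof* Put $h:=\varphi+\delta_{\operatorname{gph}G}$, so that $\mu^c(x)=\inf_{y\in Y}h(x,y)$. Then $x^*\in\partial_\varepsilon\mu^c(\bar x)$ means that
$$h(x,y)\ge\mu^c(\bar x)+\langle x^*,x-\bar x\rangle-\varepsilon,\qquad\forall(x,y)\in Z.\tag{8}$$
Since $\mu^c(\bar x)\le h(\bar z_\eta)\le\mu^c(\bar x)+\eta$, we have $\mu^c(\bar x)=\sup_{\eta>0}\big(h(\bar z_\eta)-\eta\big)$. Substituting this in (8) shows that (8) is equivalent to
$$(x^*,0)\in\partial_{\varepsilon+\eta}h(\bar z_\eta),\qquad\forall\eta>0.$$
For each $\eta$, apply Theorem 1 with $f_1=\varphi$, $f_2=\delta_{\operatorname{gph}G}$, $\bar z=\bar z_\eta$ and $\gamma=\varepsilon+\eta>0$. Conditions (3) and (4) become (6) and (7). □

The following example shows that zero errors can be forced by the data.

**Example 1** Let $\psi$ be a proper lower semicontinuous convex function on a Banach space $V$, and let $\bar v\in\operatorname{dom}\psi$. Take $X=\mathbb R$, $Y=V\times\mathbb R$ and
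$$\varphi(x,v,r):=\psi(v)+r,\qquad G(x):=\{\bar v\}\times[0,+\infty).$$
Then $\mu^c\equiv\psi(\bar v)$. Choose $\bar x=0$, $\varepsilon=0$, $x^*=0$ and $\bar y_\eta=(\bar v,\eta)$. Fix $\eta>0$, and consider any errors and nets satisfying the conditions of Theorem 2.

Every $\gamma_1$-subgradient of $\varphi$ at $(x,v,r)$ has the form $(0,v^*,1)$ with $v^*\in\partial_{\gamma_1}\psi(v)$. Hence the last coordinate $s_\alpha$ of $z^*_{2,\alpha}$ tends to $-1$, while the last coordinate $r_\alpha$ of $z_{2,\alpha}$ tends to $\eta$. Replacing $r_\alpha$ by $0$ keeps $z_{2,\alpha}$ in $\operatorname{gph}G$, so (6) gives $-s_\alpha r_\alpha\le\gamma_2$. Therefore $\gamma_2=\eta$ and $\gamma_1=0$.

It follows that $\bar v$ is a limit of points at which $\partial\psi$ is nonempty. Thus the statement of [1, Theorem 4] implies the Brøndsted–Rockafellar density theorem, which explains the presence of Step 3. If $V=\mathbb R$, $\bar v=0$ and $\psi(v)=-\sqrt v$ on $[0,+\infty)$, with $\psi=+\infty$ elsewhere, then $\partial\psi(0)=\emptyset$ and the net $(z_{1,\alpha})_\alpha$ cannot be constant.

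## 5 Conclusions

The limiting stability formula of [1] and its underlying sum rule have been proved under their original assumptions, in arbitrary Banach spaces. The proof consists of inequality (1), the convex combination estimated in (5), and the classical Brøndsted–Rockafellar lemma. Completeness is used only for the summands with zero error. All the other summands can be treated at the nominal point.
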